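# Sharp Capacity Bounds for the Gaussian Channel with Two-sided State Information and Non-Gaussian Noise Dependence

Claude

*Autonomous unpublished manuscript*

**Abstract.** Anzabi-Nezhad, Hodtani and Molavi Kakhki found the capacity of the channel $Y=X+S_1+S_2+Z$ when the side information and the noise are jointly Gaussian and $X\to(S_1,S_2)\to Z$ is a Markov chain. We drop these two assumptions. Our channel is block-memoryless with Gaussian side information. Its noise is a linear function of $(X,S_1,S_2)$ plus a residual whose conditional mean and power do not depend on the input. We find the exact infimum and supremum of the capacity, over all block lengths and interference powers, given the effective signal-to-noise ratio $s$ and two finite conditional entropies of the residual. In the jointly Gaussian case they coincide and give the earlier theorem. For Gaussian noise uncorrelated with the side information, any finite amount of transmitter knowledge of the noise can be asymptotically worthless. Receiver knowledge can be so if and only if it is at most $1/(2(1+s))$ nats per symbol. When the residual and the receiver's side information are independent of the transmitter's variables, we also find the exact infimum at each positive interference power.

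## I. Introduction

Shannon [2] introduced channels whose state is known to the transmitter, and Gel'fand and Pinsker [3] solved the non-causal case. Costa [4] showed that known Gaussian interference does not reduce the capacity of a Gaussian channel. Cover and Chiang [5] allowed different side information at the two terminals. Anzabi-Nezhad, Hodtani and Molavi Kakhki [1] evaluated the Cover–Chiang formula for Gaussian side information correlated with the input and the noise. Their capacity is an increasing function of $I(S_1,S_2;Z)$, which they interpret as the terminals' cognition of the noise.

### Our Motivations

*First motivation.* The converse in [1] needs the Markov chain $X\to(S_1,S_2)\to Z$. It also treats $(S_1,S_2,Z)$ as jointly Gaussian, although the channel is defined only by Gaussian marginals and a covariance matrix. We ask what holds without these assumptions.

*Second motivation.* Knowledge of the noise need not come from a linear measurement. It may be a quantization index or a few parity bits. We ask how much rate a given amount of such knowledge guarantees, and whether it matters which terminal has it.

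### Our Work

For the block-memoryless channels defined in Section III, Theorem 1 gives lower and upper bounds on the capacity. Like the formula of [1], they do not involve the interference power, and we prove that they are the best possible bounds in their parameters. Theorem 2 gives the best lower bound at each interference power when the residual noise and $S_2$ are independent of $(X,S_1)$.

The two inequalities in Theorem 1 follow by standard methods. The main contributions are the optimality of the lower bound, which requires converses for specially constructed side information, and Theorem 2. The construction for the receiver uses long blocks. The construction for the transmitter is memoryless.

### Paper Organization

Section II recalls earlier results. Section III defines the channel and derives the theorems from five lemmas. Section IV gives consequences and numerical values, and Section V concludes. The lemmas are proved in the Appendix. Logarithms are natural.

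## II. A Review of Previous Related Works

### A. Cover–Chiang Theorem

If $S_1$ is known non-causally to the transmitter and $S_2$ to the receiver, the capacity of a memoryless channel is the supremum over $p(u,x|s_1)$ of
$$J=I(U;Y,S_2)-I(U;S_1).\tag{1}$$
This is proved in [5] for finite alphabets. As in [1] and [4], capacity here means this supremum for continuous alphabets, taken under the input constraints.

### B. Costa's Theorem and Its Two-sided Version

Let $Y=X+S+Z$, where $S$ and $Z$ are independent Gaussians, $Z$ has power $N$, and $\mathbb EX^2\le P$. Costa [4] proved that $J\le\frac12\log(1+P/N)$. Equality holds for $X\sim\mathcal N(0,P)$ independent of $S$ and $U=X+\frac{P}{P+N}S$.

For $Y=X+S_1+S_2+Z$ with a prescribed correlation coefficient $\rho$ between $X$ and $S_1$, Lemma 1 of [1] gives an achievable rate $R_G$. Under the Markov chain and joint Gaussianity, the main theorem of [1] shows that this rate is the capacity and equals
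$$\tfrac12\log\Big(1+\frac PN(1-\rho^2)\,e^{2I(S_1,S_2;Z)}\Big).\tag{2}$$

### C. Non-Gaussian Noise and Descriptions of the Noise

Without interference, Shannon [6] and Ihara [7] bounded capacity through the power and entropy of the noise. Our upper bound adapts their argument. Costa's auxiliary variable was applied beyond the Gaussian setting by Cohen and Lapidoth [8] and by Erez, Shamai and Zamir [9]. Our Lemma 1 time-shares two rates of this kind.

Cohen and Zamir [10] showed that aperiodic noise can make dirty paper coding very lossy. That idea is the closest precursor of Lemma 4. For fading known only to the receiver, achievable rates and constant-gap results are given in [11], [12].

Without interference, a well-chosen description of the noise raises capacity by its full rate, at either terminal [13], [14]. We borrow the flash helping of those papers in Lemma 2. A random hash is known to achieve such a gain in deterministic relay channels [15]. Lemma 4 shows that with interference a hash can give no gain. Its proof uses a privacy amplification estimate in the style of [16].

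### D. Two Tools

For a vector $W$ in $\mathbb R^L$, put $\mathsf N(W|T)=e^{2h(W|T)/L}/(2\pi e)$. The conditional entropy power inequality [17] gives
$$\mathsf N(W+\sqrt t\,G\,|\,T)\ge \mathsf N(W|T)+t\tag{3}$$
when $G$ is standard Gaussian and independent of $(W,T)$.

Sion's theorem [18] says that a real function on a product of two compact convex sets has a saddle point if it is upper semicontinuous and quasi-concave in the first variable, and lower semicontinuous and quasi-convex in the second.

## III. Capacity Theorems for Non-Gaussian Noise Dependence

### A. Definition of the Channel

The channel acts independently on blocks of length $L\ge1$, and all signals are vectors in $\mathbb R^L$.

**D.1.** The pair $(S_1,S_2)$ has i.i.d. zero-mean jointly Gaussian coordinates with powers $Q_1,Q_2>0$. The transmitter knows $S_1$ and the receiver knows $S_2$.

**D.2.** For constants $a\ne-1$, $b$ and $c$,
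$$Y=X+S_1+S_2+Z,\qquad Z=aX+bS_1+cS_2+W.$$
The conditional law of the residual $W$ given $(X,S_1,S_2)$ is arbitrary, except that the conditional expectations of $W$ and $|W|^2$ depend only on $(S_1,S_2)$. Also $\mathbb E\langle W,S_1\rangle=\mathbb E\langle W,S_2\rangle=0$, and $\mathbb E|W|^2=LN_0$ with $0<N_0<\infty$.

**D.3.** A *strategy* is a law $p(u,x|s_1)$ with $I(U;S_1)<\infty$ and $\mathbb E|X|^2<\infty$. Given $P>0$ and $|\rho|<1$, it is *admissible* if
$$\mathbb E|X|^2\le LP,\qquad \mathbb E\langle X,S_1\rangle=L\rho\sqrt{PQ_1}.$$
The capacity $C$ is the supremum of $J/L$ over admissible strategies.

Put $\kappa=\rho\sqrt{P/Q_1}$. The effective signal-to-noise and interference-to-noise ratios are
$$s=\frac{(1+a)^2P(1-\rho^2)}{N_0},\qquad q=\frac{(1+b+(1+a)\kappa)^2Q_1}{N_0},$$
and we write $R_G=\frac12\log(1+s)$. With extrema taken over all strategies, define
$$\Delta_2=\tfrac12\log(2\pi eN_0)-\tfrac1L\sup h(W|S_2),$$
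$$\Delta=\tfrac12\log(2\pi eN_0)-\tfrac1L\inf h(W|X,S_1,S_2).$$
Then $0\le\Delta_2\le\Delta$. We assume throughout that $\Delta<\infty$.

**Remark 1.** Every nonsingular covariance matrix allowed in [1] determines $a,b,c,N_0$ by regressing $Z$ on $(X,S_1,S_2)$. Let $\gamma=\rho_{XZ}-\rho\,\rho_{S_1Z}$, and let $d_P^{\mathcal N}$ be the determinant of the correlation matrix of $(S_1,S_2,Z)$. Then
$$a=\frac{\gamma\sqrt{N/P}}{1-\rho^2},\qquad N_0=N\Big(\frac{d_P^{\mathcal N}}{1-\rho_{S_1S_2}^2}-\frac{\gamma^2}{1-\rho^2}\Big).$$
Substitution shows that our $R_G$ is the rate in Lemma 1 of [1]. The main theorem of [1] is the case $L=1$, $a=0$, $\Delta=0$.

Our extremal examples belong to a small subclass. Call a channel *marginally Gaussian* if $a=b=c=\rho=0$, the vectors $S_1$ and $S_2$ are independent, $Z=W$ is white Gaussian, and $X\to(S_1,S_2)\to Z$ is a Markov chain. For such a channel,
$$\Delta_2=I(S_2;Z)/L,\qquad \Delta=I(S_1,S_2;Z)/L.$$

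We need two functions to state the results. Let $\Lambda(s,d)$ be the least concave majorant, in $s\ge0$, of
$$\max\{\tfrac12\log(1+s),\ d+\tfrac12\log s\}.$$
Thus $\Lambda(s,0)=R_G$. For $0<d\le\frac12$ the two curves have a common tangent of slope $d$, and
$$\Lambda(s,d)=\begin{cases}\frac12\log(1+s),& s\le\frac1{2d}-1,\\[2pt] d(1+s)-\frac12\log(2ed),&\frac1{2d}-1\le s\le\frac1{2d},\\[2pt] d+\frac12\log s,& s\ge\frac1{2d}.\end{cases}\tag{4}$$
For $d\ge\frac12$ the tangent passes through the origin, and
$$\Lambda(s,d)=\ell(se^{2d}),\qquad \ell(x)=\begin{cases}x/(2e),&x\le e,\\ \frac12\log x,&x\ge e.\end{cases}\tag{5}$$

Next fix $s,q>0$ and $d\ge0$. For $u\ge0$, $y\in\mathbb R$ and $t=u+y^2$, put
$$A_\nu(u)=\tfrac12\log\Big(1+\frac u\nu\Big),\qquad B_\nu(u,y)=d+\tfrac12\log\frac{(t+\nu)u}{t},$$
where $u/t=1$ if $t=0$. A *plan* $\sigma$ consists of two modes $(u_i,y_i)$, $i=0,1$, and weights $\theta_i\ge0$ such that, with $t_i=u_i+y_i^2$,
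$$\theta_0+\theta_1=1,\qquad \sum_i\theta_iy_i=\sqrt q,\qquad \sum_i\theta_it_i\le s+q.\tag{6}$$
Its value is $F(\sigma,\nu)=\theta_0A_\nu(u_0)+\theta_1B_\nu(u_1,y_1)$, where a mode of weight zero contributes zero. Define
$$\Phi_\nu=\max_\sigma F(\sigma,\nu),\qquad \Psi(s,q,d)=\min_{e^{-2d}\le\nu\le1}\Phi_\nu.$$
Appendix C shows that these extrema are attained.

### B. The Capacity of the Channel

**Theorem 1.** Consider channels with properties D.1–D.3.

(a) Every such channel satisfies
$$\Lambda(s,\Delta_2)\le C\le\tfrac12\log(1+s)+\Delta.\tag{7}$$

(b) For any prescribed $s>0$ and $0\le\Delta_2\le\Delta<\infty$, the two sides of (7) are the infimum and supremum of $C$ over channels with these parameters, with $L$ and $q$ unrestricted. Both are approached by marginally Gaussian channels. If $\Delta_2=0$, both are approached with $L=1$ and any fixed $q>0$.

(c) Suppose that $q>0$ and that the conditional law of $W$ does not depend on $X$. Then $C=R_G$ if and only if $\Delta=0$.

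**Theorem 2.** Fix $s,q>0$ and $d\ge0$. Consider the channels of any block length with these values of $s$ and $q$, with $\Delta_2=d$, and with $(S_2,W)$ independent of $(X,S_1)$. Over this class,
$$\inf C=\Psi(s,q,d).$$
The infimum is approached by marginally Gaussian channels.

*Proof of the theorems.* Replace $X$, $W$ and $Y$ by
$$\frac{(1+a)(X-\kappa S_1)}{\sqrt{N_0}},\qquad \frac W{\sqrt{N_0}},\qquad \frac{Y-(1+c)S_2}{\sqrt{N_0}}.$$
This leaves (1) unchanged. The channel and its constraints become
$$Y=X+S+W,\quad \mathbb E|W|^2=L,\quad \mathbb E|X|^2\le Ls,\quad \mathbb E\langle X,S_1\rangle=0,\tag{8}$$
where $S$ is a multiple of $S_1$ with power $q$. All proofs use this form, and in all examples $S=S_1$.

**Lemma 1 (General lower bound).** We have $C\ge\Lambda(s,\Delta_2)$. Under the assumptions of Theorem 1(c), $C=R_G$ implies $\Delta=0$.

*Proof.* See Appendix A.

**Lemma 2 (General upper bound).** We have $C\le R_G+\Delta$. For any prescribed $s,q>0$ and $\Delta_2\le\Delta$, marginally Gaussian channels approach this bound. If $\Delta_2=0$, they can have $L=1$.

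*Proof.* See Appendix B.

**Lemma 3 (Lower bound at a given interference power).** Every channel in Theorem 2 has $C\ge\Psi(s,q,d)$.

*Proof.* See Appendix C.

**Lemma 4 (Least useful receiver knowledge).** Fix $s,q>0$, $d\ge0$, $\nu\in[e^{-2d},1]$, and numbers $d_L\ge d$ tending to $d$. There are marginally Gaussian channels of block length $L$ and interference power $q$, with $(S_2,W)$ independent of $(X,S)$ and $I(S_2;W)=Ld_L$, such that
$$\limsup_{L\to\infty}J/L\le\Phi_\nu$$
for all strategies satisfying $\mathbb E|X|^2\le Ls+o(L)$ and $\mathbb E\langle X,S\rangle=o(L)$.

*Proof.* See Appendix D.

**Lemma 5 (Nearly useless transmitter knowledge).** Fix $q,P_*,\epsilon>0$ and $I_*\ge0$. There is a marginally Gaussian channel with $L=1$ and interference power $q$, with $S_2$ independent of $(X,S,W)$ and $I(S;W)=I_*$, such that every strategy with $\mathbb EX^2\le P_*$ has
$$J\le\tfrac12\log(1+P_*)+\epsilon.$$

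*Proof.* See Appendix E.

Lemmas 3 and 4 give Theorem 2. Lemmas 1 and 2 give parts (a) and (c) of Theorem 1 and the supremum in (b). Lemma 5 gives the infimum when $\Delta_2=0$.

For the general infimum, put $d=\Delta_2$ and fix $q$ and $\nu$. Take the block of Lemma 4 with $d_L=(L+1)d/L$. Denote its state by $S$ and its observation $(Y,S_2)$ by $O$. Append one independent letter from Lemma 5, with state $S_*$, output $Y_*$, and
$$I_*=(L+1)(\Delta-\Delta_2),\qquad P_*=(L+1)s,\qquad \epsilon=1.$$
The resulting block has exactly the prescribed $\Delta_2$ and $\Delta$. Since $S$ and $S_*$ are independent, the chain rule gives
$$J=\big[I(U,S_*;O)-I(U,S_*;S)\big]+\big[I(U,O;Y_*)-I(U,O;S_*)\big]-I(O;Y_*).$$
All terms are finite, because $I(U;S,S_*)$, the output powers and $\Delta$ are finite.

For an admissible strategy, the first $L$ letters satisfy $\mathbb E|X|^2\le(L+1)s$ and $|\mathbb E\langle X,S\rangle|\le\sqrt{(L+1)sq}$. Lemma 4, with auxiliary variable $(U,S_*)$, bounds the first bracket by $L\Phi_\nu+o(L)$. Lemma 5, with auxiliary variable $(U,O)$, bounds the second by $O(\log L)$. Hence the infimum is at most $\Psi(s,q,d)\le\Phi_1$ for every $q>0$.

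It remains to let $q$ grow. By (6), every plan satisfies $\sum_i\theta_i(u_i+(y_i-\sqrt q)^2)\le s$. There are two cases.

- If $y_1\ge\sqrt q/2$, then $B_1\le d+\frac12\log u_1+2/q$. Hence $F(\sigma,1)\le\Lambda(s,d)+2/q$.
- Otherwise $\theta_1\le4s/q$. Since $B_1\le d+A_1(u_1)$, concavity gives $F(\sigma,1)\le R_G+4sd/q$.

Therefore
$$\Psi(s,q,d)\le\Lambda(s,d)+\frac{\max\{2,4sd\}}q,\tag{9}$$
and letting $q\to\infty$ completes the proof. ∎

## IV. Interpretations and Numerical Results

### A. The Roles of the Markov Chain and of Joint Gaussianity

*Corollary 1.* If $\Delta=0$, then $C=R_G$, whether or not $a=0$. Thus the achievable rate of [1] is the capacity for linear Gaussian dependence without the Markov chain. This special case also follows from (8) and Costa's argument.

*Corollary 2.* Let $L=1$, let $q>0$, let the noise have mean zero, and assume the Markov chain of [1]. By Theorem 1(c), the covariance formula $C=R_G$ of [1] holds if and only if $(S_1,S_2,Z)$ is jointly Gaussian. Every other law with the same covariance has strictly larger capacity.

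### B. The Value of Knowing the Noise

*Corollary 3.* Among memoryless marginally Gaussian channels with $I(S_1,S_2;Z)=I$, the capacity has infimum $R_G$ and supremum $R_G+I$. So this mutual information does not determine the capacity. By Lemma 5, no finite value of $I(S_1;Z)$ guarantees a fixed positive gain.

*Corollary 4.* By (4) and (5), the infimum in Theorem 1(b) equals $R_G$ if and only if
$$\Delta_2\le\frac1{2(1+s)}.$$

A positive threshold exists even when the interference is weak.

*Corollary 5.* The infimum in Theorem 2 equals $R_G$ if and only if $d\le d^*(s,q)$, where, with $t=u+y^2$,
$$d^*(s,q)=\frac12\inf_{u>0,\;y}\Big[\log\frac{(1+s)t}{(1+t)u}+\frac{u-s+(y-\sqrt q)^2}{1+s}\Big].$$
Moreover, $d^*(s,q)>0$ for all $s,q>0$.

*Proof.* For $\nu<1$ we have $\Phi_\nu\ge A_\nu(s)>R_G$. So the condition is $\Phi_1=R_G$. In the coordinates $(t,y)$ the function $A_1$ is concave, and its tangent plane at $(s+q,\sqrt q)$ is
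$$R_G+\frac{u-s+(y-\sqrt q)^2}{2(1+s)}.$$
If $B_1$ lies below this plane, (6) gives $\Phi_1=R_G$. If $B_1$ exceeds it at some point, giving that point a small weight produces a plan of value above $R_G$. This proves the criterion.

The bracket in the definition of $d^*$ is the sum of the three nonnegative terms
$$\log\frac{1+s}{1+u}+\frac{u-s}{1+s},\qquad \frac{(y-\sqrt q)^2}{1+s},\qquad \log\frac{(1+u)t}{(1+t)u}.$$
If the first two tend to zero, then $(u,y)\to(s,\sqrt q)$ and the third has a positive limit. ∎

The threshold is caused by the interference. If $q=0$ and $(S_2,W)$ is independent of $(X,S_1)$, then $U=X$ and (3) give $C\ge\frac12\log(1+se^{2\Delta_2})$, which has the form (2). The next corollary says how far the capacity can fall below this value in general.

*Corollary 6.* Put $x=se^{2\Delta_2}$. Every channel with properties D.1–D.3 satisfies
$$C\ge\tfrac12\log(1+x)-\frac1{2e}\qquad\text{and}\qquad C\ge\frac1e\cdot\tfrac12\log(1+x).$$
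Neither constant can be improved.

*Proof.* We have $\Lambda(s,\Delta_2)\ge\ell(x)$, with equality when $\Delta_2\ge\frac12$. The difference $\frac12\log(1+x)-\ell(x)$ has maximum $1/(2e)$, attained at $x=e-1$. The ratio of $\ell(x)$ to $\frac12\log(1+x)$ has infimum $1/e$, approached as $x\to0$. Now apply Theorem 1(a) and (b). ∎

The table compares Theorem 1 with (2) for marginally Gaussian channels with $s=1$ and $\Delta=\Delta_2=d$. Rates are in nats per symbol.

| $d$ | Infimum of $C$ | Formula (2) | Supremum of $C$ |
|---|---|---|---|
| 0 | 0.347 | 0.347 | 0.347 |
| 0.25 | 0.347 | 0.487 | 0.597 |
| 0.4 | 0.412 | 0.586 | 0.747 |
| 0.5 | 0.500 | 0.657 | 0.847 |
| 1 | 1.000 | 1.063 | 1.347 |

## V. Conclusion

For channels with properties D.1–D.3, we found the extreme values of the capacity given $s$, $\Delta_2$ and $\Delta$. The theorem of [1] is a case in which they coincide. In general the supremum depends on the joint knowledge of the two terminals, while the infimum depends only on the receiver's.

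Two finer questions are not settled here. The first is the exact infimum at block length one when $\Delta_2>0$. The second is the exact infimum at a fixed $q$ without the independence assumption of Theorem 2. Our proof places the latter between $\Lambda$ and $\Psi$, whose difference is bounded by (9).

## VI. Appendix

We use time-sharing freely. If an independent random index selects one of several strategies and is included in $U$, then $J$ is at least the average of their values, and the input moments are averaged.

### Appendix A. Proof of Lemma 1

Let $X\sim\mathcal N(0,uI)$ be independent of $(S_1,S_2)$, and let $U=X+\alpha S$. Put
$$D=U-\alpha Y=(1-\alpha)X-\alpha W.$$
Then
$$J=h(U|S_1)-h(U|Y,S_2)=h(X)-h(D|Y,S_2).\tag{10}$$
By D.2, $\mathbb E\langle X,W\rangle=0$. We use two values of $\alpha$.

- For $\alpha=u/(1+u)$ we have $\mathbb E|D|^2=L\alpha$. The Gaussian entropy bound gives $J/L\ge\frac12\log(1+u)$.
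- For $\alpha=1$ we have $h(D|Y,S_2)\le h(W|S_2)$. Hence $J/L\ge\Delta_2+\frac12\log u$.

The choice $X=U=0$ has zero power and zero rate. Time-sharing with average power $s$ gives $C\ge\Lambda(s,\Delta_2)$.

Now suppose that $C=R_G$ under the assumptions of Theorem 1(c). Take $u=s$ and $\alpha=s/(1+s)$. The Gaussian entropy bound must hold with equality, so $D\sim\mathcal N(0,\alpha I)$ is independent of $(Y,S_2)$.

Let $\chi$ and $\chi'$ be the characteristic functions of $(S,S_2,W)$ and $(Y,S_2)$. Evaluate the characteristic function of $(D,Y,S_2)$ at $((\xi-\omega)/\alpha,\xi,\eta)$ in two ways. Since $X$ is independent of $(S,S_2,W)$, we get
$$\exp\Big(-\frac{s|\xi-(1-\alpha)\omega|^2}{2\alpha^2}\Big)\chi(\xi,\eta,\omega)=\exp\Big(-\frac{|\xi-\omega|^2}{2\alpha}\Big)\chi'(\xi,\eta).$$
Because $s(1-\alpha)=\alpha$, the terms in $\langle\xi,\omega\rangle$ cancel. Comparing with the case $\omega=0$ gives
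$$\chi(\xi,\eta,\omega)=\chi(\xi,\eta,0)\,e^{-|\omega|^2/2}.$$
So $W$ is standard Gaussian and independent of $(S,S_2)$. As $q>0$, $S$ determines $S_1$, and therefore $\Delta=0$. ∎

### Appendix B. Proof of Lemma 2

As in [1], revealing $S_1$ to the receiver gives
$$J\le I(U;Y|S_1,S_2)\le h(X+W|S_1,S_2)-h(W|X,S_1,S_2).$$
Let $m=\mathbb E[W|X,S_1,S_2]$, which is a function of $(S_1,S_2)$. Then
$$\mathbb E|X+W-m|^2=\mathbb E|X|^2+\mathbb E|W-m|^2\le L(s+1).$$
The first entropy is therefore at most $\frac L2\log(2\pi e(s+1))$, and the second is at least $\frac L2\log(2\pi e)-L\Delta$. This proves the bound.

For sharpness, first let $\Delta_2=0$ and $L=1$. Choose an event $\mathcal E$ of probability $\eta$ determined by $|S|$, and put $\beta=e^{-\Delta/\eta}$. Choose $\psi=\psi(|S|)$ with law $\mathcal N(0,1-\beta^2)$ given $\mathcal E$. With $G$ an independent standard Gaussian, let $W=\psi+\beta G$ on $\mathcal E$ and $W=G$ otherwise. Then $W$ is standard Gaussian, it is uncorrelated with $S$, and $I(S;W)=\Delta$. Let $S_2$ be independent of these variables.

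Take an independent input $X\sim\mathcal N(0,s)$. Put $U=X+S+\psi$ on $\mathcal E$ and $U=X+\frac s{1+s}S$ otherwise. With $H_b$ the binary entropy,
$$J\ge h(X)-h(U|Y,\mathbf 1_{\mathcal E})-H_b(\eta)\ge(1-\eta)R_G+\frac\eta2\log s+\Delta-H_b(\eta).$$
The right side tends to $R_G+\Delta$ as $\eta\to0$.

For general $\Delta_2$, take $L-1$ independent letters of this kind, each with information $L(\Delta-\Delta_2)/(L-1)$. In the last letter let $W=\psi(|S_2|)+\beta G$, where now $\beta=e^{-L\Delta_2}$ and $\psi(|S_2|)\sim\mathcal N(0,1-\beta^2)$. By (10) with $\alpha=1$, this letter gives at least $\frac12\log s+L\Delta_2$. Let $\eta\to0$ and then $L\to\infty$. ∎

### Appendix C. Proof of Lemma 3

*Step 1: the rates of the two modes.* Put
$$f(t)=\mathsf N(W+\sqrt t\,G\,|\,S_2),\qquad n(t)=f(t)-t.$$
By (3), $n$ is nondecreasing. Also $n(0)=e^{-2d}$, and $n\le1$ by the Gaussian entropy bound.

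For a mode $(u,y)$ with $u>0$, let $X_0\sim\mathcal N(0,uI)$ be independent of $S$. Choose $X$ and $U$ so that
$$X+S=X_0+yS/\sqrt q,\qquad U=X_0+\alpha yS/\sqrt q.$$
Each coordinate of $X+S$ has variance $t=u+y^2$. Let $v\le t$ be its conditional variance given $U$. Since $(S_2,W)$ is independent of $(U,X,S)$,
$$\frac JL=\frac12\log\frac{f(t)}{f(v)}-\frac12\log\frac{u+\alpha^2y^2}{u}.\tag{11}$$
We have $f(t)=t+n(t)$ and $f(v)\le v+n(t)$. So (11) is at least its value for Gaussian noise of power $n(t)$, and Costa's choice of $\alpha$ achieves $A_{n(t)}(u)$. The choice $\alpha=1$ has $v=0$ and achieves $B_{n(t)}(u,y)$. If $u=0$, a constant $U$ achieves at least both values.

The constraints (6) make time-sharing between the modes admissible. Hence every plan gives
$$C\ge\theta_0A_{n(t_0)}(u_0)+\theta_1B_{n(t_1)}(u_1,y_1).\tag{12}$$

*Step 2: a saddle point.* In the coordinates $(t,y)$,
$$A_\nu=\tfrac12\log\Big(1+\frac{t-y^2}\nu\Big),\qquad B_\nu=d+\tfrac12\log(t+\nu)+\tfrac12\log\inf_{k\in\mathbb R}(1-2ky+k^2t).$$
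Both are concave, upper semicontinuous and increasing in $t$, and they grow at most logarithmically.

Describe a plan by the variables $(\theta_i,\theta_iy_i,\theta_it_i)$. The closure of the set of plans is then compact and convex. The added points only assign unused power to a mode of weight zero. On this set $F$ is concave and upper semicontinuous. It is also continuous and convex in $\log\nu$ whenever it is finite, and its finiteness does not depend on $\nu$. Sion's theorem, applied to $e^F$, gives a plan $\sigma^*$ and a number $\nu^*$ such that
$$F(\sigma,\nu^*)\le\Psi\le F(\sigma^*,\nu)\quad\text{for all plans $\sigma$ and all }\nu\in[e^{-2d},1].\tag{13}$$

*Step 3: the order of the modes.* Suppose that $\theta_0,\theta_1,u_0>0$ in $\sigma^*$. We show that $t_0\le t_1$. Write $\nu=\nu^*$ and $\mu=u_0+\nu$.

If $t_1=0$, moving a little power from $u_0$ to $u_1$ increases $F$, because $1/\nu>1/\mu$. So $t_1>0$. Then $u_1>0$, since $F(\sigma^*,\nu)$ is finite. Put
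$$\eta=\frac1{t_1}-\frac1{t_1+\nu},\qquad k=1+\eta\mu.$$
Stationarity under transfers between $u_0$ and $u_1$ gives $1/\mu=1/u_1-\eta$, that is, $u_1=\mu/k$. Stationarity under transfers between $y_0$ and $y_1$, with $u_0$ adjusted to keep the total power, gives $(y_0-y_1)/\mu=\eta y_1$, that is, $y_0=ky_1$. Therefore
$$t_0-t_1=\mu-\nu+k^2\Big(t_1-\frac\mu k\Big)-t_1=-\nu\Big(1-\frac{\mu}{t_1+\nu}\Big)^2\le0.$$

*Step 4: conclusion.* Apply (12) to $\sigma^*$. If $\theta_1=0$, its right side is $F(\sigma^*,n(t_0))$. If $\theta_1>0$, then either the first term vanishes or Step 3 gives $n(t_0)\le n(t_1)$. In both cases the right side is at least $F(\sigma^*,n(t_1))$. By (13), $C\ge\Psi$. ∎

### Appendix D. Proof of Lemma 4

*Step 1: a hashing estimate.* Let $\hat W$ be a discrete variable and $\Omega$ any random variable. Let $\pi$ assign independent uniform labels in $\{1,\dots,M\}$ to the possible values of $\hat W$, independently of $(\hat W,\Omega)$. Let $\Pi$ be the conditional probability, given $\Omega$, of the realized value of $\hat W$.

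Given $(\pi,\Omega)$, the probability of the realized label is $\Pi$ plus the probabilities of the other values with that label. Its average over $\pi$ is at most $\Pi+1/M$. Jensen's inequality gives
$$\log M-H(\pi(\hat W)\,|\,\pi,\Omega)\le\mathbb E\log(1+M\Pi).\tag{14}$$

*Step 2: the channel.* Let $W=W_1+W_2$, where $W_1$ and $W_2$ are independent white Gaussian vectors of powers $1-\nu$ and $\nu$. Put
$$r_L=d_L+\tfrac12\log\nu\ge0,\qquad M=\lceil e^{Lr_L}\rceil+1.$$
Partition $\mathbb R^L$ into cubes of side $\delta\le1/L$. Let $\hat W$ be the center of the cube containing $W_2$, and put $T=(\pi,\pi(\hat W))$. By (14) with constant $\Omega$,
$$I(T;W_2)=H(\pi(\hat W)|\pi)\to\log M\quad\text{as }\delta\to0.$$
Fix $\delta$ so that $I(T;W_2)>Lr_L$.

Give the receiver $W_1$. Give it $T$ as well on an independent event of probability $Lr_L/I(T;W_2)$. Its information about $W$ is then exactly $Ld_L$.

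These data can be stored in a Gaussian vector $S_2$. Together with an independent uniform variable, they form a non-atomic standard probability space. Up to null sets, this space is isomorphic to that of the absolute values of $L$ independent standard Gaussians. Apply the isomorphism and attach independent random signs. The result $S_2$ is white Gaussian and uncorrelated with $W$, and it is equivalent to the receiver's data together with independent randomness. Take $S$ independent of all these variables.

*Step 3: a bound for every strategy.* Always revealing $T$ can only increase $J$. The receiver subtracts $W_1$, which leaves $Y'=V+W_2$ with $V=X+S$. Thus
$$J\le I(U;Y')-I(U;S)+I(T;U,Y').\tag{15}$$
Since $h(Y'|U,S)\ge h(W_2)$,
$$I(U;Y')-I(U;S)\le h(Y')+h(S|U,Y')-h(S)-h(W_2).\tag{16}$$

Apply (14) with $\Omega=(U,Y')$, and let $\Xi$ be the indicator of the event $\{M\Pi\ge1\}$. Put $\theta_i=\Pr(\Xi=i)$. A subscript $i$ on an entropy or expectation denotes conditioning on $\Xi=i$.

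We have $\log(1+M\Pi)\le\log2+\Xi\log(M\Pi)$. The variable $\Xi$ is a function of $(\hat W,U,Y')$, so on $\{\Xi=1\}$ further conditioning on this event can only increase the probability of the realized $\hat W$. Hence
$$I(T;U,Y')\le\log2+\theta_1\big[\log M-H_1(\hat W|U,Y')\big].\tag{17}$$
Conditioning on $\Xi$ lowers each of the first two entropies in (16) by at most $\log2$. Also,
$$h_1(S|U,Y')-H_1(\hat W|U,Y')\le h_1(S|U,Y',\hat W)\le h_1(S|Y'-\hat W).$$
Combining these facts with (15)–(17) gives
$$\begin{aligned}J\le{}&\theta_0\,h_0(S,Y')+\theta_1\big[h_1(Y')+h_1(S|Y'-\hat W)+\log M\big]\\&-h(S)-h(W_2)+3\log2.\end{aligned}\tag{18}$$

*Step 4: the limit.* The vector $W_2$ is independent of $(V,S)$, and $\mathbb E|V|^2=O(L)$. Therefore, in mean absolute value,
$$\frac{|S|^2}L\to q,\qquad \frac{|W_2|^2}L\to\nu,\qquad \frac{\langle W_2,S\rangle}L\to0,\qquad \frac{\langle W_2,V\rangle}L\to0.\tag{19}$$
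Pass to a subsequence that attains $\limsup J/L$ and on which the weights $\theta_i$ converge.

If $\theta_i\to0$, the Gaussian entropy bound shows that its term in (18), divided by $L$, is at most a constant times $\theta_i\log(e/\theta_i)$, which tends to zero. By Cauchy–Schwarz and (19), this event's contribution to $\mathbb E\langle V,S\rangle/L$ also tends to zero.

For each index of positive limiting weight, pass to a further subsequence on which
$$\mathbb E_i|V|^2/L\to t_i,\qquad \mathbb E_i\langle V,S\rangle/L\to\sqrt q\,y_i.$$
The limits (19) also hold conditionally on $\Xi=i$. In particular $u_i=t_i-y_i^2\ge0$. The input constraints give (6), so these limits form a plan $\sigma$.

For $i=0$, the per-letter second-moment matrix of $(S,Y')$ has limiting determinant $q(u_0+\nu)$. Hence
$$\limsup\tfrac1L\big[h_0(S,Y')-h(S)-h(W_2)\big]\le A_\nu(u_0).$$

For $i=1$, the power of $Y'$ tends to $t_1+\nu$. Each coordinate of $Y'-\hat W$ is within $\delta$ of the corresponding coordinate of $V$. Estimate $S$ by $(\sqrt q\,y_1/t_1)(Y'-\hat W)$, or by zero if $t_1=0$. The mean square error per letter tends to $qu_1/t_1$. Finally, $\frac1L\log M\to d+\frac12\log\nu$. Hence
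$$\limsup\tfrac1L\big[h_1(Y')+h_1(S|Y'-\hat W)+\log M-h(S)-h(W_2)\big]\le B_\nu(u_1,y_1).$$
By (18), $\limsup J/L\le F(\sigma,\nu)\le\Phi_\nu$. ∎

### Appendix E. Proof of Lemma 5

*Step 1: the channel.* Let $W$ be standard Gaussian, with density $\varphi$ and distribution function $F_W$. Fix an integer $M\ge2$ with $\log M\ge I_*$. The base-$M$ digits of $F_W(W)$ are independent and uniform. Given that the $n$th digit equals $i$, the density of $W$ is $\varphi+g_{n,i}$, where
$$g_{n,i}=\varphi\cdot\big(M\,\mathbf 1\{n\text{th digit}=i\}-1\big).$$
We have $\|g_{n,i}\|_2\le M\|\varphi\|_2$. The Fourier transforms $\hat g_{n,i}$ are uniformly bounded. They tend to zero pointwise as $n\to\infty$, by Bessel's inequality for the independent digits.

It follows that $\int|\hat f|\,|\hat g_{n,i}|\to0$ for each square-integrable $f$. Indeed, use dominated convergence on a bounded interval and Cauchy–Schwarz outside it. By Plancherel's theorem, for any $k\ge2$ we can therefore choose $n_1<\dots<n_k$ successively so that
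$$\Big|\int g_{n_j,i}(y-v)\,g_{n_{j'},i'}(y-v')\,dy\Big|\le\frac1k\tag{20}$$
for all $j\ne j'$, all digits $i,i'$ and all shifts $v,v'$.

Let $K$ be uniform on $\{1,\dots,k\}$ and independent of $W$. Let $T$ consist of $K$ and the $n_K$th digit, with the digit independently erased with probability $1-I_*/\log M$. Then $I(T;W)=I_*$. The density of $W$ given $T$ is $\varphi+g_T$, where $g_T=0$ after an erasure.

Store $T$ in $S\sim\mathcal N(0,q)$ as follows. Partition the range of $|S|$ into intervals with the probabilities of the values of $T$, and draw $S$ from the Gaussian law conditioned on the corresponding interval. Then $I(S;W)=I_*$ and $\mathbb E[SW]=0$.

*Step 2: comparison with independent noise.* We may assume $J>0$. Then
$$I(U;K)\le I(U;S)\le I(U;Y)\le h(Y)-h(W|S)\le c_0,$$
where $c_0$ depends only on $P_*$, $q$ and $I_*$.

Put $V=X+S$ and $Y^0=V+G$, with $G$ an independent standard Gaussian. Let $p_U$ and $p_U^0$ be the conditional densities of $Y$ and $Y^0$ given $U$. Then
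$$p_U(y)-p_U^0(y)=\mathbb E[g_T(y-V)\,|\,U].$$
Expand its squared norm using two copies $(T,V)$ and $(T',V')$ that are conditionally independent given $U$. By (20),
$$\mathbb E\|p_U-p_U^0\|_2^2\le\frac1k+M^2\|\varphi\|_2^2\Pr(K=K').\tag{21}$$
The variable $K'$ is a guess of $K$ based on $U$. Fano's inequality gives $\Pr(K=K')\le(c_0+\log2)/\log k$. So (21) tends to zero as $k\to\infty$, uniformly over the strategies under consideration.

*Step 3: the entropies.* Both densities are at most $M$. On $[0,M]$ the function $x\log x$ is Hölder continuous with exponent $3/4$, with some constant $c_1$. Use $|p-p^0|^{3/4}\le|p-p^0|^{1/4}(p+p^0)^{1/2}$ and Hölder's inequality with exponents $8$, $2$ and $8/3$. This gives
$$|h(Y|U)-h(Y^0|U)|\le c_1\big(\mathbb E\|p_U-p^0_U\|_2^2\big)^{1/8}\big(2+\mathbb EY^2+\mathbb E(Y^0)^2\big)^{1/2}\Big(\int\frac{dy}{(1+y^2)^{4/3}}\Big)^{3/8}.$$
By convexity of the squared norm, the same bound holds for $|h(Y)-h(Y^0)|$. For large $k$, every strategy under consideration therefore satisfies
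$$J\le I(U;Y^0)-I(U;S)+\epsilon\le\tfrac12\log(1+P_*)+\epsilon,$$
where the last step is Costa's converse. ∎
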